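\documentclass[a4paper,11pt]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[The Belfiore--Sol\'e conjecture for extremal even unimodular lattices]{On the Belfiore--Sol\'e conjecture for extremal even unimodular lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof that the secrecy function of an extremal even unimodular lattice has its maximum at $y=1$. Ernvall-Hyt\"onen proved this for the known such lattices by examining one polynomial in each dimension. We show instead, by convexity, that the conclusion holds for any $n$-dimensional unimodular lattice with $\Theta_\Lambda(i)\le 1+\frac{n}{4\pi}$. For extremal even unimodular lattices this inequality follows from the minimal norm alone, except in four dimensions, where we also use the kissing number.
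\end{abstract}

\maketitle

\section{Introduction}

The theta series and the secrecy function of a unimodular lattice $\Lambda\subset\mathbb{R}^n$ are
\[
\Theta_\Lambda(\tau)=\sum_{x\in\Lambda}e^{\pi i\|x\|^2\tau}
\qquad\text{and}\qquad
\Xi_\Lambda(y)=\frac{\Theta_{\mathbb{Z}^n}(yi)}{\Theta_\Lambda(yi)}\quad(y>0).
\]
The maximum of $\Xi_\Lambda$ is the secrecy gain, an invariant introduced by Belfiore and Oggier \cite{BO} for coding on the Gaussian wiretap channel. According to a conjecture of Belfiore and Sol\'e \cite{BS}, this maximum is $\Xi_\Lambda(1)$. Ernvall-Hyt\"onen \cite{EH} proved the conjecture for all known extremal even unimodular lattices, that is, for those of dimensions $8,16,\dots,80$. This note gives a simpler proof, which needs no restriction on the dimension.

\begin{theorem}\label{main}
If $\Lambda$ is an extremal even unimodular lattice, then $\Xi_\Lambda(y)<\Xi_\Lambda(1)$ for all positive $y\ne1$.
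\end{theorem}

The proof in \cite{EH} expresses $1/\Xi_\Lambda$ as a polynomial in the quotient $z=\vartheta_2^4\vartheta_4^4/\vartheta_3^8$ of Jacobi theta functions. It finds the maximum of $z$ from product expansions, and then checks that ten explicit polynomials decrease on $[0,\frac14]$. Further lattices were treated along these lines in \cite{LO,PS}. Recently Shi, Dai and Sol\'e \cite{SDS} proved that $\Xi_\Lambda>1$ for all extremal even unimodular lattices, using the theorem of Duke and Jenkins \cite{DJ} on the zeros of extremal modular forms. That theorem, combined with the result of \cite{EH} on $z$, would also yield Theorem \ref{main}. Our contribution is therefore the proof more than the range of dimensions.

We need neither $z$, nor the polynomials, nor their zeros. After dividing the two theta series by their values at $y=1$, we place an elementary function between them. Modular forms enter only through the classical kissing numbers in dimensions $16$, $40$, $64$ and $88$, and the last of these is not needed for the theorem of \cite{EH}.

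The tools are standard. Differentiating the Poisson summation formula to control a Gaussian second moment is familiar from Banaszczyk's work \cite{Ba}. Jensen's inequality was used by Kominers \cite{Ko}, in a different way, to prove $\Xi_\Lambda\ge1$ for lattices built from binary self-dual codes.

\section{Preliminaries and Lemmas}

We refer to \cite{CS} for background. A lattice is unimodular if it equals its dual, and even if the norm $\|x\|^2$ of each of its vectors is an even integer. The minimal norm $\mu$ is the least norm of a nonzero vector, and the kissing number $N$ counts the vectors of norm $\mu$. The dimension of an even unimodular lattice has the form $n=24m+8k$ with $k\in\{0,1,2\}$.

\begin{definition}
An even unimodular lattice of dimension $24m+8k$ is extremal if $\mu=2m+2$.
\end{definition}

For a unimodular lattice $\Lambda\subset\mathbb{R}^n$ we write throughout
\[
\lambda=\frac{n}{4\pi},\qquad
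S=\Theta_\Lambda(i)-1=\sum_{x\ne0}e^{-\pi\|x\|^2},\qquad
u=e^{-\pi(y-1)}.
\]
Thus $y>1$ corresponds to $0<u<1$.

\begin{lemma}\label{poisson}
If $\Lambda$ is unimodular, then $\Xi_\Lambda(y)=\Xi_\Lambda(1/y)$, and
\begin{equation}\label{mean}
\sum_{x\in\Lambda}\|x\|^2e^{-\pi\|x\|^2}=\lambda\,\Theta_\Lambda(i).
\end{equation}
\end{lemma}

\begin{proof}
Poisson summation gives $\Theta_\Lambda(i/y)=y^{n/2}\Theta_\Lambda(yi)$. This applies to $\mathbb{Z}^n$ as well, and the symmetry follows. Let $A$ be the left side of \eqref{mean}. Differentiating the same formula at $y=1$ gives $\pi A=\frac n2\Theta_\Lambda(i)-\pi A$, which is \eqref{mean}.
\end{proof}

The function that will separate the two theta series is $e^{\lambda(u-1)}$, the generating function of the Poisson distribution with mean $\lambda$. We compare it first with the series of $\mathbb{Z}^n$.

\begin{lemma}\label{cubic}
For $y\ge1$ we have
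\[
\frac{\Theta_{\mathbb{Z}^n}(yi)}{\Theta_{\mathbb{Z}^n}(i)}\le e^{\lambda(u-1)}.
\]
\end{lemma}

\begin{proof}
Let $\vartheta(q)=1+2q+2q^4+2q^9+\cdots$ and $q_0=e^{-\pi}<\frac1{20}$, so that $\Theta_{\mathbb{Z}^n}(yi)=\vartheta(q_0u)^n$. For $0\le q\le q_0$ we have $1\le\vartheta(q)<2$ and $\vartheta'(q)\ge2$, while $j(j-1)\le2^j$ gives
\[
\vartheta''(q)\le2\sum_{j\ge4}2^jq^{j-2}=\frac{32q^2}{1-2q}<1.
\]
Hence $\vartheta\vartheta''<(\vartheta')^2$, and $\log\vartheta$ is concave on $[0,q_0]$. It therefore lies below its tangent at $q_0$:
\[
\log\frac{\vartheta(q_0u)}{\vartheta(q_0)}\le(u-1)\,\frac{q_0\vartheta'(q_0)}{\vartheta(q_0)}=\frac{u-1}{4\pi}.
\]
The equality is \eqref{mean} for the lattice $\mathbb{Z}$. Now multiply by $n$ and exponentiate.
\end{proof}

The second comparison reduces the problem to a bound on the single number $S$.

\begin{lemma}\label{criterion}
If $\Lambda$ is unimodular and $S\le\lambda$, then $\Xi_\Lambda(y)<\Xi_\Lambda(1)$ for all positive $y\neq1$.
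\end{lemma}

\begin{proof}
By symmetry we may assume that $y>1$. Give each nonzero $x\in\Lambda$ the probability $e^{-\pi\|x\|^2}/S$. By \eqref{mean}, the expected norm is
\[
M=\frac{\lambda(1+S)}{S}\ge\lambda+1.
\]
Since $r\mapsto u^r$ is convex, Jensen's inequality gives
\[
\Theta_\Lambda(yi)=1+\sum_{x\ne0}e^{-\pi\|x\|^2}u^{\|x\|^2}\ge1+Su^M.
\]
For $0<t<1$ we have $t<e^{t-1}$, and so $t^{M-1}\le t^\lambda<e^{\lambda(t-1)}$. Consequently
\[
\frac{\Theta_\Lambda(yi)}{\Theta_\Lambda(i)}
\ge\frac{1+Su^M}{1+S}
=1-\lambda\int_u^1t^{M-1}\,dt
>1-\lambda\int_u^1e^{\lambda(t-1)}\,dt
=e^{\lambda(u-1)}.
\]
Together with Lemma \ref{cubic}, this gives $\Xi_\Lambda(y)<\Xi_\Lambda(1)$.
\end{proof}

Finally, we record four kissing numbers. They are classical (see \cite{MOS} and \cite[Chapter 7]{CS}), and we recall how Siegel's argument \cite{Si} produces them so that the reader needs no tables.

\begin{lemma}\label{kissing}
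An extremal even unimodular lattice of dimension $16$, $40$, $64$ or $88$ has $N=480$, $39600$, $2611200$ or $168498000$, respectively. In each case $N<500^{\mu/2}<e^{\pi\mu}$.
\end{lemma}

\begin{proof}
Here $n=24m+16$. With $t=e^{2\pi i\tau}$, the series
\[
\Theta_\Lambda=1+Nt^{m+1}+\cdots,\qquad
E_6=1-504(t+33t^2+244t^3+1057t^4+\cdots)
\]
and $\Delta=t\prod_{r\ge1}(1-t^r)^{24}$ are modular forms for $\mathrm{SL}_2(\mathbb{Z})$ of weights $12m+8$, $6$ and $12$. Thus $\Theta_\Lambda E_6/\Delta^{m+1}$ has weight $2$ and no pole in the upper half-plane, so its constant term vanishes by the residue theorem. In other words, $N$ is the coefficient of $t^{m+1}$ in $-E_6\prod_{r\ge1}(1-t^r)^{-24(m+1)}$. For $m=0,1,2,3$ this coefficient is
\begin{align*}
504-24&=480,\\
504(33+48)-1224&=39600,\\
504(244+33\cdot72+2700)-70080&=2611200,\\
504(1057+244\cdot96+33\cdot4752+161408)-4225320&=168498000.
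\end{align*}
The last inequality of the lemma holds because $e^\pi>23$.
\end{proof}

\section{Proof of the main theorem}

By Lemma \ref{criterion}, it is enough to show that $S\le\lambda$. Subtracting $\lambda S$ from both sides of \eqref{mean} gives
\begin{equation}\label{balance}
\sum_{x\ne0}\bigl(\|x\|^2-\lambda\bigr)e^{-\pi\|x\|^2}=\lambda.
\end{equation}
Put $\delta=\mu-\lambda$. The left side is at least $\delta S$, so we are done whenever $\delta\ge1$. For example, $E_8$ has $\delta=2-\frac2\pi>1$. In general
\[
\delta=\Bigl(2-\frac6\pi\Bigr)m+2-\frac{2k}{\pi},
\]
which increases with $m$. If $k\le1$, then $\delta\ge2-\frac2\pi>1$. If $k=2$ and $m\ge4$, then $\delta\ge10-\frac{28}\pi>1$.

This leaves the dimensions $16$, $40$, $64$ and $88$, in which $\delta\ge2-\frac4\pi>\frac23$ and $\lambda\ge\frac4\pi>\frac65$. The vectors of norm $\mu$ contribute $w=Ne^{-\pi\mu}$ to $S$, and $w<1$ by Lemma \ref{kissing}. As the lattice is even, all other nonzero vectors have norm at least $\mu+2$. Hence \eqref{balance} gives
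\[
\lambda\ge\delta w+(\delta+2)(S-w)=(\delta+2)S-2w>\tfrac83S-2.
\]
Therefore $S<\frac38(\lambda+2)$, which is less than $\lambda$ because $\lambda>\frac65$. Theorem \ref{main} follows. \qed

\section{Method for other unimodular lattices}

Neither Lemma \ref{criterion} nor \eqref{balance} requires the lattice to be even or extremal. The conjecture therefore holds for every unimodular lattice of dimension $n$ that satisfies
\[
\Theta_\Lambda(i)\le1+\frac{n}{4\pi},
\]
and this condition is automatic when $\mu\ge1+\frac n{4\pi}$. For instance, nothing needs to be computed when $\mu\ge3$ and $n\le25$, or when $\mu\ge4$ and $n\le37$.

The condition is not necessary, so it does not settle the conjecture for all unimodular lattices. The lattice $\Lambda=E_8\oplus E_8\oplus E_8$ has $\Theta_\Lambda(i)>(1+240e^{-2\pi})^3>1+\frac6\pi$, although its secrecy function $\Xi_{E_8}^3$ is largest at $y=1$.

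\end{document}
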